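\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rkey}{R_{\mathrm{key}}}
\newcommand{\Rcom}{R^{\mathrm{com}}}
\newcommand{\Cinf}{C_{\infty}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\title{Markov Blankets Determine the Worst-Case Quantization Cost of Secret Keys from Vector Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ terminals that observe jointly Gaussian vectors with an arbitrary nonsingular covariance matrix, quantize them separately, and then agree on a secret key by public discussion. Suppose that the source factorizes over a directed acyclic graph, and let $d_v$ be the size of the Markov blanket of terminal $v$. One can always take $d_v=m-1$. For any $K$ up to the secret key capacity of the unquantized source, we give a nested lattice scheme with key rate $K-\epsilon$ in which terminal $v$ quantizes at rate $d_vK$ and communicates at rate $(d_v-1)K$, up to an additive overhead. The overhead depends on $m$, $\epsilon$ and the dimensions, but not on $K$ or the covariance matrix. For every connected graph, neither coefficient can be lowered at any terminal in the worst case over vector sources. For the complete graph, this holds already for scalar sources. For three scalar terminals, we determine the capacity under arbitrary quantization constraints to within an absolute constant. We also give a family of three-terminal sources along which, at any fixed quantization rate, the key rate tends to zero if one of the quantizers is randomly rotated and dithered.
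\end{abstract}

\section{Introduction}\label{sec:intro}
We study how much data a terminal must keep in order to take part in secret key (SK) generation. In the multiterminal source model, each of $m$ terminals observes $N$ independent and identically distributed (iid) samples of one component of a correlated source. The terminals talk over a public channel, and must end with a common key about which an eavesdropper on that channel knows almost nothing. Gaussian samples cannot be stored exactly. Each terminal therefore starts by applying a quantizer of limited rate, and only the output of this quantizer is available afterwards.

Csisz\'ar and Narayan~\cite{CN} found the SK capacity of finite-alphabet sources, and Chan and Zheng~\cite{CZ} expressed it as a minimum over partitions of the terminals (see also~\cite{PB}). Nitinawarat and Narayan~\cite{NN} found the capacity of Gaussian sources by letting the quantization rates tend to infinity. They also solved the two-terminal problem with a rate constraint on one terminal. Vatedka and Kashyap~\cite{VK} constrained every terminal, and gave a polynomial-time lattice scheme for scalar sources that form a Markov chain on a tree. Their scheme approaches capacity under fine quantization for some trees, but not for all.

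In related work, Watanabe and Oohama~\cite{WO} determined the two-terminal Gaussian key rate under limited one-way communication, and Luzzi et al.~\cite{LLB} attained the optimal tradeoff for degraded sources with lattices. Chan~\cite{Chan} studied a limit on the joint entropy of the compressed sources and pointed to the Gaussian model as a case to be solved. For pairwise independent networks on a tree, Chan et al.~\cite{CMKZ} showed that a terminal of degree $d$ needs exactly $d-1$ public bits per key bit.

A new difficulty appears once the tree assumption is dropped. Let $S,T,Z$ be independent standard normal variables, let $\eta$ be small, and put
\begin{equation}
X_1=S,\qquad X_2=S+\eta T,\qquad X_3=T+\eta Z.
\label{eq:example}
\end{equation}
Terminal 3 is tied to the others through the small difference $X_2-X_1$. Describing $X_1$ and $X_2$ finely enough to reveal this difference takes a rate of about $\log(1/\eta)$, however short the desired key may be. Is the necessary quantization rate nevertheless bounded in terms of the key rate and the dependence graph? If so, what is the best bound?

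The contributions of this paper are as follows. We show that, to leading order in the key rate, a terminal needs to store one bit per key bit for each member of its Markov blanket (Theorem~\ref{thm:main}). This holds for every nonsingular Gaussian source and every key rate below its capacity, with an additive overhead that does not involve the covariance matrix. To our knowledge, no covariance-free bound was known even for three terminals. For every connected graph, the coefficient is the best possible at each terminal in the worst case over vector sources, and so is the corresponding coefficient for public communication (Theorem~\ref{thm:converse}). For three scalar terminals, we find the capacity of each individual source at all rates to within $15$ nats (Theorem~\ref{thm:three}). Finally, we show that on the source~\eqref{eq:example} the quantizers must be aligned with one another (Theorem~\ref{thm:align}). We do not determine the capacity of each individual source when $m\geq4$.

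Our quantizers use the idea of K\"orner and Marton~\cite{KM} that a sum can be computed from identical linear hashes of its terms. Krithivasan and Pradhan~\cite{KP} carried this idea over to Gaussian sources, and its gain over unstructured codes in source coding was studied further by Wagner~\cite{Wag}. Here we apply it to all the regression equations of the source at once. The main step is to divide the rate among these equations so that every partition of the terminals keeps enough correlation and no terminal is overloaded (Lemma~\ref{lem:alloc}).

\section{Notation and Definitions}\label{sec:notation}
Logarithms are natural and rates are in nats. We write $[j]=\{1,\ldots,j\}$, $V=[m]$ with $m\ge2$, $x^+=\max\{x,0\}$, and $X_A=(X_v:v\in A)$. Coordinatewise rounding to the nearest integer is denoted by $\rnd{\cdot}$. Boldface denotes a block of iid copies. For a partition $\cP$ of a set $B\subseteq V$, let
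\[
D_\cP(X):=D\Big(P_{X_B}\,\Big\|\prod_{A\in\cP}P_{X_A}\Big)=\sum_{A\in\cP}h(X_A)-h(X_B),
\]
with Shannon entropy in place of $h$ for discrete variables. Processing the components separately cannot increase $D_\cP$.

Let $G$ be a directed acyclic graph on $V$, numbered so that the set $\pa(j)$ of parents of $j$ lies in $[j-1]$. Put $B_j:=\pa(j)\cup\{j\}$ and $w:=\max_j|\pa(j)|$. The \emph{Markov blanket} of $v$ consists of its parents, its children, and the other parents of its children. Its size is denoted by $d_v$. We call $G$ connected if its underlying undirected graph is connected. A source \emph{factorizes} over $G$ if, for every $j$, the conditional law of $X_j$ given $X_{[j-1]}$ depends only on $X_{\pa(j)}$. Every source factorizes over the complete graph, in which $\pa(j)=[j-1]$.

\section{Secret Key Generation from Quantized Gaussian Sources}
\subsection{The Problem}
Terminal $v$ observes $N$ iid copies of $X_v\in\R^{p_v}$, where $1\le p_v\le p$. Throughout, a \emph{source} is a zero-mean jointly Gaussian family $X_V$ whose covariance matrix is nonsingular and known to all. It is \emph{scalar} if $p=1$.

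Terminal $v$ keeps only a finite-valued function $Q_v$ of its samples. The terminals then exchange public messages, collectively denoted by $F$, and each estimates a key $\mathsf{K}\in\mathcal{K}$ from $Q_v$ and $F$. As $N\to\infty$, we require that all estimates be correct with probability tending to one, and that
\[
\log|\mathcal{K}|-H(\mathsf{K}|F)\to0 .
\]
The scheme has key rate $\Rkey$ if $\log|\mathcal K|\ge N\Rkey-o(N)$. It has quantization rate $R_v$ if $Q_v$ takes at most $e^{NR_v+o(N)}$ values. The communication rate $\Rcom_v$ is defined in the same way from the messages of terminal $v$. Our schemes are deterministic and noninteractive, while our converses allow interaction and private randomness.

Let $C(R_1,\ldots,R_m)$ be the supremum of the key rates achievable with the given quantization rates and unlimited communication. Without quantization constraints, the capacity is~\cite{NN,CZ}
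\begin{equation}
\Cinf=\min_{\cP}\frac{D_\cP(X)}{|\cP|-1},
\label{eq:Cinf}
\end{equation}
where $\cP$ ranges over the partitions of $V$ into at least two blocks. Our main result is the following.

\begin{theorem}\label{thm:main}
Let the source factorize over $G$. Let $0\le K\le\Cinf$ and $0<\epsilon\le1$, and put
\[
\beta:=p\log(9pm^2/\epsilon).
\]
A nested lattice scheme achieves the key rate $K-\epsilon$ with
\begin{equation}
R_v\le d_v(K+\beta),\qquad \Rcom_v\le R_v-K+\epsilon
\label{eq:main}
\end{equation}
for all $v\in V$, and with
\begin{equation}
\sum_{v\in V}R_v\le(w+1)(m-1)(K+\beta).
\label{eq:sumrate}
\end{equation}
For a fixed source and fixed $K$ and $\epsilon$, its complexity is $O(N^2)$.
\end{theorem}

The scheme and the proof are in Sec.~\ref{sec:scheme}. Taking the complete graph and $\epsilon=1$ gives a bound that needs no structural assumption.

\begin{corollary}\label{cor:all}
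Every scalar source satisfies
\[
C(R,\ldots,R)\ge\min\Big\{\Cinf,\ \frac{R}{m-1}-\log(9m^2)\Big\}-1 .
\]
\end{corollary}

The theorem also applies to undirected graphical models. Suppose that the source is a Markov random field on a subgraph of a chordal graph $H$. Then it factorizes over an acyclic orientation of $H$ in which each $B_j$ is a clique~\cite{Lau}, so $d_v$ is the degree of $v$ in $H$. In particular, \eqref{eq:sumrate} holds with $w$ equal to the treewidth. A planar graph has a chordal supergraph with $O(m\log m)$ edges~\cite{LRT}. Hence an average rate of $O(\log m)\cdot(K+\beta)$ per terminal suffices for every planar Gaussian Markov field.

\section{Remarks on the Achievable Rates}
We use a known converse. For any $B\subseteq V$ and any partition $\cP$ of $B$, every scheme satisfies
\begin{equation}
(|\cP|-1)\Rkey\le\liminf_{N\to\infty}\frac{D_\cP(Q)}{N}+\sum_{v\notin B}\Rcom_v .
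\label{eq:known}
\end{equation}
This is \cite[Theorem 4.1]{CMKZ} before single-letterization. Indeed, $D_\cP$ conditioned on the messages sent so far does not grow when a member of $B$ speaks, and grows by at most the length of the message when another terminal speaks. By Fano's inequality, its final value is at least $(|\cP|-1)N\Rkey-o(N)$.

Now let $\cP$ be a partition of $V\setminus\{v\}$. We have $D_\cP(Q)\le ND_\cP(X)$, and adding the block $\{v\}$ increases $D_\cP(Q)$ by at most $H(Q_v)$. Applying~\eqref{eq:known} with and without this block gives
\begin{align}
R_v&\ge|\cP|\,\Rkey-D_\cP(X),\label{eq:cutq}\\
\Rcom_v&\ge(|\cP|-1)\Rkey-D_\cP(X).\label{eq:cutc}
\end{align}

\subsection{The Three-User Case}
For three scalar terminals, \eqref{eq:Cinf} and \eqref{eq:cutq} are the only obstructions, up to a constant. Write $I_{uv}=I(X_u;X_v)$ and
\begin{multline*}
\overline C:=\min\Big\{\Cinf,\ R_1,\ R_2,\ R_3,\\
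\frac{R_1+I_{23}}2,\ \frac{R_2+I_{13}}2,\ \frac{R_3+I_{12}}2\Big\}.
\end{multline*}

\begin{theorem}\label{thm:three}
For every scalar source with $m=3$ and all $R_1,R_2,R_3\ge0$,
\[
\overline C-15\le C(R_1,R_2,R_3)\le\overline C .
\]
\end{theorem}

The upper bound follows from \eqref{eq:Cinf} and \eqref{eq:cutq}. The lower bound adds a coarse common layer to the scheme of Theorem~\ref{thm:main}, and is proved in Appendix~\ref{app:three}. We have not optimized the constant.

\subsection{Optimality of the Rates in the Worst Case}
\begin{theorem}\label{thm:converse}
Let $K>0$.

(a) Let $G$ be connected and let $v\in V$. There is a source that factorizes over $G$, with $p\le m-1$ and $\Cinf\ge K$, for which every scheme satisfies
\[
R_v\ge d_v\Rkey-\tfrac12,\qquad \Rcom_v\ge(d_v-1)\Rkey-\tfrac12 .
\]

(b) Let $w$ divide $m-1$. There is a scalar source with $\Cinf\ge K$ that factorizes over a graph of maximum in-degree $w$, for which every scheme satisfies
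\begin{align*}
R_v&\ge w\Rkey-\tfrac12\log w,\\
\Rcom_v&\ge(w-1)\Rkey-\tfrac12\log w
\end{align*}
for all $v\neq1$. If $w=m-1$, these bounds hold for all $v$.
\end{theorem}

\begin{proof}
Both sources are built from \emph{links}. A link is a set of at least two terminals, one of which is its sink. The other members hold independent standard normal coordinates. The sink holds a linear combination of these, with coefficients at least $1$, plus independent Gaussian noise of variance $\sigma^2$.

Suppose that the links connect $V$. Any partition $\cP$ of $V$ into at least two blocks then has a block $A$ that meets some link without containing its sink. The part of the linear combination held by $A$ has variance at least $1$, and $X_{V\setminus A}$ determines it up to the noise. Thus
\[
D_\cP(X)\ge I(X_A;X_{V\setminus A})\ge\log(1/\sigma),
\]
and the choice $\sigma=e^{-(m-1)K}$ ensures that $\Cinf\ge K$.

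(a) Every component of $G-v$ contains a neighbour of $v$. Hence $G-v$ has a spanning forest with $d_v$ trees, each containing exactly one member of the Markov blanket of $v$. Make a link, with coefficient $1$ and with its sink at the head, from each edge that lies in this forest or is incident on $v$. For each member $u$ of the blanket that is not adjacent to $v$, choose a common child $c$ of $u$ and $v$. Make a link $\{u,v,c\}$ with sink $c$, coefficient $1$ for $u$, and coefficient $\sqrt m$ for $v$. Use fresh independent coordinates for each link.

These $m-1$ links connect $V$, and the source factorizes over $G$. Let $\cP$ be the partition of $V\setminus\{v\}$ into the trees. Only the three-member links contribute to $D_\cP(X)$, and each contributes at most $\frac12\log(1+1/m)$. So $D_\cP(X)\le\frac12$, and \eqref{eq:cutq} and \eqref{eq:cutc} give the claim.

(b) Split $\{2,\ldots,m\}$ into groups of size $w$. Each group together with terminal $1$ forms a link with unit coefficients, whose sink is its largest member. Terminal $1$ uses the same scalar in all links. For $v\ne1$, partition $V\setminus\{v\}$ into the $w-1$ other members of the group of $v$, as singletons, and one block containing everything else. If $v$ is a sink, then $D_\cP(X)=0$. Otherwise,
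\[
D_\cP(X)=\tfrac12\log\frac{w+\sigma^2}{1+\sigma^2}\le\tfrac12\log w .
\]
Now apply \eqref{eq:cutq} and \eqref{eq:cutc}. If $w=m-1$, the same calculation applies to $v=1$ with the partition into singletons.
\end{proof}

Letting $K\to\infty$ in Theorems~\ref{thm:main} and~\ref{thm:converse} gives an exact statement. Call $(\kappa_v)_{v\in V}$ \emph{sufficient} for $G$ if for every $p$ there is a constant $c$ with the following property: for all sources of dimensions at most $p$ that factorize over $G$, and all $0\le K\le\Cinf$, the quantization rates $\kappa_vK+c$ permit the key rate $K-c$.

\begin{corollary}
If $G$ is connected, then $(\kappa_v)$ is sufficient for $G$ if and only if $\kappa_v\ge d_v$ for every $v$.
\end{corollary}

Thus all terminals attain their best worst-case coefficients simultaneously. Part (a) uses vector observations, and we do not claim that $d_v$ is optimal for scalar sources on every graph. For scalar sources, part (b) shows that the factor $1/(m-1)$ in Corollary~\ref{cor:all} is exact, and that the factor $w+1$ in \eqref{eq:sumrate} cannot be replaced by anything smaller than $w$.

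An overhead of order $p\log(1/\epsilon)$ is also unavoidable. If two terminals observe $p$ iid copies of a scalar pair, the formula of~\cite{NN} shows that the key rate $\Cinf-\epsilon>0$ requires
\[
R_1\ge\frac p2\log\frac{e^{2\Cinf/p}-1}{e^{2\epsilon/p}-1}\ge\frac p2\log\frac{\Cinf}{\epsilon}.
\]

\subsection{Suboptimality of Unaligned Quantizers}
For the source~\eqref{eq:example}, both $I(X_1;X_2)$ and $I(X_1,X_2;X_3)$ exceed $\log(1/\eta)$, and hence so does $\Cinf$. Theorem~\ref{thm:three} then gives $C(R,R,R)\ge R/2-15$ whenever $\log(1/\eta)\ge R$. This key rate is lost if one quantizer is placed in a random position, however well the quantizers are designed.

\begin{theorem}\label{thm:align}
Consider the source~\eqref{eq:example}, with $R>0$ and $\log(1/\eta)\ge32(R+1)$. Let $f_1,f_2$ be any measurable maps on $\R^N$, each taking at most $e^{NR}$ values. Let $O$ be a uniformly random orthogonal matrix and $\mathbf d$ a standard normal dither. These are independent of each other and of the source, are drawn after $f_1,f_2$ have been fixed, and are public. If
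\[
Q_1=f_1(\mathbf X_1),\qquad Q_2=f_2(O\mathbf X_2+\mathbf d),
\]
then for any quantizer at terminal 3 and any public discussion,
\[
\Rkey\le\frac{9(R+1)}{\log(1/\eta)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:align}. It bounds a mutual information per block, so it also covers quantizers that act on sub-blocks of growing length. The theorem includes uniformly dithered nested lattice quantizers with independent random orientations, since an extra rotation and shift does not change the law of their cells. The analysis in~\cite{VK} uses only the volumes and goodness properties of each terminal's own lattices, and these are invariant under rotation. Such properties alone therefore cannot yield Theorem~\ref{thm:main}.

\section{The Secret Key Generation Scheme}\label{sec:scheme}
Since the source factorizes over $G$, we can regress $X_j$ on its parents and whiten the residual. This gives matrices $\Gamma_{ju}$, with $\Gamma_{jj}$ invertible, such that
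\begin{equation}
\sum_{u\in B_j}\Gamma_{ju}X_u=Z_j,
\label{eq:reg}
\end{equation}
where $Z_j$ is standard normal in $\R^{p_j}$ and independent of $X_{[j-1]}$. Let $J$ be the set of vertices that have at least one parent. The samples are processed in blocks of a fixed large length $n$. In outline, the protocol is as follows.
\begin{itemize}
\item \emph{Quantization:} Each equation~\eqref{eq:reg} with $j\in J$ has its own pair of nested lattices. Every terminal in $B_j$ rounds its term of the equation to the fine lattice and keeps the result modulo the coarse lattice.
\item \emph{Information reconciliation:} The terminals broadcast Slepian--Wolf messages, from which everyone recovers all the stored residues.
\item \emph{Key generation:} The key is a linear hash of these residues.
\end{itemize}
We begin with the rate given to each equation.

\subsection{Rate Allocation}
For $j=1,\ldots,m$ in turn, define
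\begin{align}
r_j&:=\min_{A\subseteq[j-1]}\Big\{h(X_{A\cup\{j\}})-\sum_{i\in A}r_i\Big\}-K,\label{eq:greedy}\\
L_j&:=r_j+K-h(X_j|X_{[j-1]}).\label{eq:L}
\end{align}
The recursion~\eqref{eq:greedy} is the standard greedy algorithm for a Dilworth truncation~\cite{FT}, which has been used to compute omniscience rates~\cite{Mil}. Equation $j$ will receive the rate $L_j$, apart from an overhead. For $A\subseteq V$, put
\[
I_j(A):=h(X_j|X_{A\cap[j-1]})-h(X_j|X_{[j-1]})\ \ge0 .
\]
Note that $I_j(A)=0$ if $\pa(j)\subseteq A$. The following lemma is proved in Appendix~\ref{app:alloc}.

\begin{lemma}\label{lem:alloc}
Let $0\le K\le\Cinf$. Then $L_j\ge0$ for all $j$, and $\sum_jL_j=(m-1)K$. Moreover, for every nonempty $A\subseteq V$,
\begin{equation}
\sum_{j\in A}\big(L_j-I_j(A)\big)^+\le(|A|-1)K .
\label{eq:key}
\end{equation}
\end{lemma}

We use \eqref{eq:key} in two ways. First, let $A$ consist of $v$ and its Markov blanket. Then $A$ contains every $B_j$ that contains $v$, so
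\begin{equation}
\sum_{j:\,v\in B_j}L_j\le d_vK .
\label{eq:load}
\end{equation}
Similarly, $A=\{j\}$ shows that $L_j=0$ for $j\notin J$. Second, let $\cP$ be a partition of $V$, and let $A(j)$ be the block containing $j$. Sum \eqref{eq:key} over the blocks and subtract the result from $\sum_jL_j=(m-1)K$. This gives
\begin{equation}
\sum_{j\in V}\min\{L_j,\,I_j(A(j))\}\ge(|\cP|-1)K .
\label{eq:cut}
\end{equation}

\subsection{Nested Lattices and Quantization}
Set
\[
\Delta:=\frac{\epsilon}{2pm^2},\qquad b_j:=p_j\log\frac{\sqrt{2\pi e}}{\Delta}.
\]
Then $0<b_j<\beta$, because $2\sqrt{2\pi e}<9$. For $j\in J$, choose a prime $q_j$ between $e^{n(L_j+b_j)}$ and $2e^{n(L_j+b_j)}$. Let $\theta_j\in\mathbb F_{q_j}^{np_j}$ be a vector to be fixed below. The fine lattice of equation $j$ is $\Z^{np_j}$. The coarse lattice is the Construction-A lattice
\[
\Lambda_j:=\{x\in\Z^{np_j}:\langle\theta_j,x\rangle\equiv0\bmod q_j\}.
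\]
For $u\in B_j$, let $U_{ju}:=\rnd{\Gamma_{ju}X_u/\Delta}$. From a block $\mathbf U_{ju}$ of $n$ such vectors, terminal $u$ computes the label of its coset of $\Lambda_j$,
\[
W_{ju}:=\langle\theta_j,\mathbf U_{ju}\rangle\bmod q_j .
\]
Terminal $v$ stores $W_v:=(W_{jv}:j\in J,\ v\in B_j)$. For large $n$, its quantization rate satisfies
\begin{equation}
R_v\le\sum_{j\in J:\,v\in B_j}(L_j+\beta).
\label{eq:Rv}
\end{equation}

The vectors $\theta_j$ come from the following form of the universal hashing bound~\cite{BBCM}, proved in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
Let $U$ be $\Z^k$-valued with $H(U)<\infty$, and let $Y_1,\ldots,Y_t$ be random vectors jointly distributed with $U$. Let $\ell>0$, and for each $n$ let $q$ be a prime in $[e^{n\ell},2e^{n\ell}]$. There are vectors $\theta\in\mathbb F_q^{nk}$, one for each $n$, such that for all $i$,
\[
H(\langle\theta,\mathbf U\rangle\bmod q\,|\,\mathbf Y_i)\ge n\min\{\ell,H(U|Y_i)\}-o(n).
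\]
\end{lemma}

We choose $\theta_j$ by applying the lemma to $U=U_{jj}$ and $\ell=L_j+b_j$, with the variables $X_A$, $A\subseteq[j-1]$, as the $Y_i$.

\subsection{Entropies of the Quantized Sources}
\begin{proposition}\label{prop:DP}
For every partition $\cP$ of $V$, as $n\to\infty$,
\[
\tfrac1nD_\cP(W)\ge(|\cP|-1)K-\epsilon/2-o(1).
\]
\end{proposition}

\begin{proof}
Write $A_j=A(j)\cap[j-1]$. By the chain rule,
\begin{equation}
D_\cP(W)=\sum_{j\in V}I(W_j;W_{[j-1]}\,|\,W_{A_j}).
\label{eq:chain}
\end{equation}
For $j\notin J$, the term is nonnegative and $L_j=0$. For $j\in J$, the variable $W_{jj}$ is part of $W_j$, and $W_{A_j}$ is a function of $\mathbf X_{A_j}$. So the term is at least
\begin{equation}
H(W_{jj}|\mathbf X_{A_j})-H(W_{jj}|W_{[j-1]}).
\label{eq:two}
\end{equation}

By \eqref{eq:reg} and the bound \eqref{eq:E1} of Appendix~\ref{app:facts},
\[
H(U_{jj}|X_{A_j})\ge h(\Gamma_{jj}X_j/\Delta\,|\,X_{A_j})=b_j+I_j(A(j)).
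\]
The choice of $\theta_j$ therefore gives
\begin{equation}
\tfrac1nH(W_{jj}|\mathbf X_{A_j})\ge b_j+\min\{L_j,I_j(A(j))\}-o(1).
\label{eq:lower}
\end{equation}

Next, let $S_j:=\sum_{u\in B_j}U_{ju}$. All members of $B_j$ use the same coarse lattice, so
\[
W_{jj}\equiv\langle\theta_j,\mathbf S_j\rangle-\sum_{u\in\pa(j)}W_{ju}\pmod{q_j}.
\]
By \eqref{eq:reg}, each coordinate of $S_j$ is within $m/2$ of the corresponding coordinate of $Z_j/\Delta$. Using \eqref{eq:E2}, we obtain
\begin{align}
\tfrac1nH(W_{jj}|W_{[j-1]})\le H(S_j)&\le b_j+p_j\log(1+m\Delta)\notag\\
&\le b_j+\frac{\epsilon}{2m}.
\label{eq:upper}
\end{align}
Substitute \eqref{eq:lower} and \eqref{eq:upper} in \eqref{eq:two}, sum over $j$, and apply \eqref{eq:cut}.
\end{proof}

\begin{remark}\label{rem:cond}
There is a conditional version. Let $Y$ be jointly Gaussian with the source, and suppose that the law of $X_V$ given $Y$ is nonsingular and factorizes over $G$. Design the quantizers for the conditional covariance matrix, with $K$ at most its capacity~\eqref{eq:Cinf}, and apply them to the $X_v$. No terminal needs to know $Y$. Given $Y$, the right side of \eqref{eq:reg} is only shifted by a constant, which does not affect \eqref{eq:E1} or \eqref{eq:E2}. If we use Lemma~\ref{lem:hash} with the variables $(X_A,Y)$, the same proof gives Proposition~\ref{prop:DP} for $D_\cP(W|\mathbf Y)$.
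\end{remark}

\subsection{Information Reconciliation and Key Generation}
Once $n$ is fixed, the successive values of $W_V$ form a finite-alphabet memoryless source. The remaining steps are standard. We use concatenation, as in~\cite{VK}, to keep the complexity low.

\begin{lemma}\label{lem:dmms}
Let $W_V$ be a finite-alphabet source, and let $C_W$ be the minimum in~\eqref{eq:Cinf} with $W$ in place of $X$. For every $\gamma>0$, the key rate $C_W-\gamma$ is achievable with noninteractive communication rates at most $H(W_v)-C_W+\gamma$, in time quadratic in the number of symbols.
\end{lemma}

\begin{proof}
By \cite{CN,CZ}, there are rates $t_v$ with $\sum_vt_v=H(W_V)-C_W$ and $\sum_{v\in B}t_v\ge H(W_B|W_{V\setminus B})$ for all $B\subsetneq V$. Taking $B=V\setminus\{v\}$ shows that $t_v\le H(W_v)-C_W$.

Let $\gamma'=\gamma/(2m+1)$, and write each terminal's symbols as binary words of fixed length. There are binary linear codes of rate arbitrarily close to one that correct a positive fraction $\alpha$ of errors in linear time~\cite{SS}. Choose them so that the syndrome of a terminal's whole sequence costs at most $\gamma'$ per symbol. Next, choose Slepian--Wolf codes of rates $t_v+\gamma'$ for groups of a fixed number of symbols, such that all terminals recover a group of $W_V$ with error probability below $\alpha/2$ \cite[Proposition 1]{CN}.

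Each terminal broadcasts its Slepian--Wolf message for every group, together with its syndrome. The groups are independent, so with probability tending to one, fewer than a fraction $\alpha$ of them are decoded wrongly. The syndromes then correct the remaining errors.

By \cite[Lemma 4.5]{NN}, some linear map of the recovered sequence is a secret key, at any rate below $H(W_V)$ minus the total public rate. This difference is at least $C_W-2m\gamma'>C_W-\gamma$. The groups are handled by tables of fixed size. The syndromes, the coset representatives and the key are matrix--vector products, which take quadratic time.
\end{proof}

\subsection{Achievable Rates and Proof of Theorem~\ref{thm:main}}
We may assume that $K>\epsilon$. The sum in \eqref{eq:Rv} has one term for each child of $v$, and one more if $v$ has a parent. It thus has at most $d_v$ terms, and \eqref{eq:load} gives $R_v\le d_v(K+\beta)$. Summing \eqref{eq:Rv} over $v$ gives \eqref{eq:sumrate}, since $|B_j|\le w+1$, $|J|\le m-1$ and $\sum_jL_j=(m-1)K$.

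By Proposition~\ref{prop:DP}, we can fix $n$ so that $C_W>n(K-\epsilon)$. Apply Lemma~\ref{lem:dmms} with $\gamma=C_W-n(K-\epsilon)$ and divide all rates by $n$. Since $H(W_v)\le nR_v$, we obtain the key rate $K-\epsilon$ with $\Rcom_v\le R_v-K+\epsilon$.

\subsection{Computational Complexity}
As in~\cite{VK}, we count an operation on real numbers as one step, and regard the codes as fixed in advance. Since $n$ does not grow with $N$, quantization takes $O(N)$ steps. The other phases take $O(N^2)$ steps by Lemma~\ref{lem:dmms}. The implied constants depend on the source, $K$ and $\epsilon$. Theorem~\ref{thm:main} is now proved.\qed

\appendices
\section{Rounding and Gaussian Polynomials}\label{app:facts}
Let $\xi$ be a nondegenerate Gaussian vector. Given $\rnd\xi$, it lies in a unit cube, so $h(\xi\,|\,\rnd\xi)\le0$ and
\begin{equation}
H(\rnd\xi)\ge h(\xi).
\label{eq:E1}
\end{equation}
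In the other direction, let $U$ be integer-valued with $|U-\xi|\le t$, where $\xi$ is real with standard deviation at most $s$. Adding to $U$ an independent uniform variable on $[-\frac12,\frac12]$ gives a variable with differential entropy $H(U)$ and standard deviation at most $s+t+\frac12$. Hence
\begin{equation}
H(U)\le\log\big(\sqrt{2\pi e}\,(s+t+\tfrac12)\big).
\label{eq:E2}
\end{equation}
Both bounds can be applied to conditional laws.

In Appendix~\ref{app:align}, the norms $\|\cdot\|_r$ refer to the standard Gaussian measure on $\R^N$. We write $g^{>k}$ for the component of $g$ orthogonal to all polynomials of degree at most $k$. Such a polynomial $f$ satisfies $\|f\|_4\le3^{k/2}\|f\|_2$ by hypercontractivity~\cite[Ch.~5]{Jan}. H\"older's inequality then gives $\|f\|_2\le3^k\|f\|_1$. Taking $f=g-g^{>k}$, we get
\begin{equation}
\|g\|_2\le3^k\|g\|_1+(3^k+1)\|g^{>k}\|_2 .
\label{eq:hyper}
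\end{equation}
For $g(t)=e^{\mathrm i\langle\omega,t\rangle}$, the Hermite expansion gives $\|g^{>k}\|_2^2=\tau(|\omega|^2)$, where
\[
\tau(s):=\sum_{l>k}e^{-s}s^l/l!\,.
\]

\section{Technical Proofs}
\subsection{Proof of Lemma~\ref{lem:alloc}}\label{app:alloc}
Let $s(A):=h(X_A)-\sum_{i\in A}r_i$, with $s(\emptyset)=0$. This function is submodular. By \eqref{eq:greedy}, its minimum over the sets with largest element $j$ equals $K$. Thus $s(A)\ge K$ for every nonempty $A$, and for each $j$ there is a set $T_j$ with $j\in T_j\subseteq[j]$ and $s(T_j)=K$. As $s\ge0$, submodularity gives
\begin{equation}
s(E\cup T_j)\le s(E)+K\qquad\text{for all }E\subseteq V.
\label{eq:addT}
\end{equation}
Definition~\eqref{eq:L} can be written as
\begin{equation}
L_j=K+s([j-1])-s([j]).
\label{eq:Ls}
\end{equation}
Taking $E=[j-1]$ in \eqref{eq:addT} shows that $L_j\ge0$.

Call a nonempty set \emph{tight} if $s$ equals $K$ on it. By submodularity, the union of two intersecting tight sets is tight. The maximal tight sets therefore form a partition $\cP$ of $V$. Since $K\le\Cinf$,
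\[
s(V)=\sum_{A\in\cP}s(A)-D_\cP(X)\le|\cP|K-(|\cP|-1)K=K .
\]
So $s(V)=K$, and summing \eqref{eq:Ls} gives $\sum_jL_j=(m-1)K$.

To prove \eqref{eq:key}, start with $E=\emptyset$ and visit the elements $j$ of $A$ in increasing order. If $L_j>I_j(A)$, add $j$ to $E$. Otherwise, add all of $T_j$. Just before $j$ is visited, we have $A\cap[j-1]\subseteq E\subseteq[j-1]$. In the first case, $s(E)$ increases by
\begin{align*}
h(X_j|X_E)-r_j&\le h(X_j|X_{A\cap[j-1]})-r_j\\
&=K-\big(L_j-I_j(A)\big).
\end{align*}
In the second case, it increases by at most $K$, by \eqref{eq:addT}. The final set $E$ is nonempty, so
\[
K\le s(E)\le|A|K-\sum_{j\in A}\big(L_j-I_j(A)\big)^+ .
\]
This is \eqref{eq:key}.\qed

\subsection{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
Fix $Y=Y_i$, write $H_\theta$ for the entropy in question, and let $\overline{\mathbf U}=\mathbf U\bmod q$. Choose $\theta$ uniformly at random. Two distinct vectors over $\mathbb F_q$ then have the same hash with probability $1/q$. Hence, for fixed $u$ and $y$, the conditional probability given $\mathbf Y=y$ that the hash equals $\langle\theta,u\rangle$ has mean at most $P(\overline{\mathbf U}=u|y)+1/q$. By Jensen's inequality,
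\begin{align*}
\E_\theta H_\theta&\ge\E\big[-\log\big(P(\overline{\mathbf U}|\mathbf Y)+1/q\big)\big]\\
&\ge\E\min\{-\log P(\overline{\mathbf U}|\mathbf Y),\,n\ell\}-\log2 .
\end{align*}
The difference $\log P(\overline{\mathbf U}|\mathbf Y)-\log P(\mathbf U|\mathbf Y)$ is nonnegative, and its mean is at most $n(H(U)-H(U\bmod q))$. This is $o(n)$, because $q\to\infty$ and $H(U\bmod q)\to H(U)$ by Fatou's lemma. The law of large numbers now yields
\[
\E_\theta H_\theta\ge n\min\{\ell,H(U|Y)\}-o(n).
\]
On the other hand, $H_\theta\le n\min\{\ell,H(U|Y)\}+\log2$ for every $\theta$. The shortfalls from this upper bound, for $i=1,\ldots,t$, are nonnegative, and their sum has mean $o(n)$. Some $\theta$ therefore makes all of them $o(n)$.\qed

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}
Normalize the variances to one, and label the terminals so that $I_{12}\ge I_{13}\ge I_{23}$. We may assume that $\overline C>15$. Put
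\[
K:=\overline C-11,\qquad a:=\min\{K,I_{13}\}.
\]
For the analysis only, let $Y:=X_1+e^{-a}Z$, where $Z$ is an independent standard normal variable. Then $a':=I(X_V;Y)=\frac12\log(1+e^{2a})$ lies in $[a,a+0.35]$. Each terminal stores two layers.

\emph{Coarse layer.} Let $\rho_v=\E[X_1X_v]$, so that $1-\rho_v^2\le e^{-2a}$, and let $M_v:=\rnd{e^a\rho_vX_v}$. By \eqref{eq:E2},
\[
H(M_v)\le a+\tfrac12\log(8\pi e)<a+2.12 .
\]
The variable $e^a(\rho_vX_v-Y)$ has variance at most $2$. So \eqref{eq:E1} and the conditional form of \eqref{eq:E2} give
\[
e^{2I(M_v;Y)}\ge\max\Big\{1,\frac{e^{2a}-1}{(1+\sqrt2)^2}\Big\}\ge\frac{e^{2a}}{7},
\]
whence $I(M_v;Y)>a-1$. Terminal $v$ stores the block $\mathbf M_v$ if it is entropy-typical, and an erasure symbol otherwise. Call the result $\widetilde M_v$. For large $n$, its rate is below $a+2.12$. Since $H(M_v)<\infty$ and the erasure probability tends to zero, $H(\mathbf M_v|\widetilde M_v)=o(n)$. Thus $I(\widetilde M_v;\mathbf Y)\ge n(a-1)$ for large $n$.

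\emph{Residue layer.} For any family $Q$ and any partition $\cP$ of a set $B$,
\begin{equation}
D_\cP(Q)=D_\cP(Q|Y)+\sum_{A\in\cP}I(Q_A;Y)-I(Q_B;Y).
\label{eq:ident}
\end{equation}
Taking $Q=X$ shows that the source conditioned on $Y$ has capacity at least $K':=(K-a')^+$, and that $I(X_1;X_2|Y)\ge I_{12}-a'$. Use Remark~\ref{rem:cond} with the complete graph, the target $K'$ and $\epsilon=1$, so that $\beta=\log81$. By \eqref{eq:greedy}, \eqref{eq:L} and Lemma~\ref{lem:alloc},
\[
L_2=\min\{K',I(X_1;X_2|Y)\},\qquad L_3=2K'-L_2 .
\]
Terminal $v$ stores $Q_v:=(\widetilde M_v,W_v)$ for each block.

\emph{Rates.} Note that $2\beta+2.12<11$ and $K'\le K-a$. By \eqref{eq:Rv}, terminals 1 and 2 use a rate of at most
\[
a+2K'+11\le\max\{K,2K-I_{13}\}+11 .
\]
Terminal 3 uses at most
\[
a+L_3+11\le\max\{K,2K-I_{12}\}+11 .
\]
To check the latter, observe that $L_3=0$ if $K'=0$, and that $L_3\le\max\{K,2K-I_{12}\}-a'$ otherwise. By the definition of $\overline C$ and the inequality $I_{23}\le I_{13}$, these rates meet the constraints $R_1,R_2,R_3$.

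Finally, apply \eqref{eq:ident} to the stored blocks and $\mathbf Y$. For large $n$ and every partition $\cP$ of $V$ into at least two blocks,
\begin{align*}
\tfrac1nD_\cP(Q)&\ge(|\cP|-1)K'-1+|\cP|(a-1)-a'\\
&\ge(|\cP|-1)(K-1.35)-2.35\\
&\ge(|\cP|-1)(K-3.7).
\end{align*}
By Lemma~\ref{lem:dmms}, the key rate $K-4=\overline C-15$ is achievable.\qed

\subsection{Proof of Theorem~\ref{thm:align}}\label{app:align}
Apply \eqref{eq:known}, conditioned on $(O,\mathbf d)$, to the partition $\{\{1,2\},\{3\}\}$. As $\mathbf X_3$ is a noisy copy of $\mathbf T$, it suffices to bound $I(Q_1,Q_2;\mathbf T|O,\mathbf d)$. We show that the likelihood of each stored pair is close to a polynomial of low degree in $\mathbf T$.

Let $\mathcal B$ be the ball of radius $2\sqrt N$ about the origin. Put $\Xi=(Q_1,Q_2)$ if $O\mathbf X_2+\mathbf d\in\mathcal B$, and $\Xi=*$ otherwise. Since $\Pr[\Xi=*]\to0$, we have $H(Q_1,Q_2|\Xi)=o(N)$. Define
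\[
g_x(t):=\Pr[\Xi=x\,|\,\mathbf T=t,O,\mathbf d],\qquad \pi_x:=\|g_x\|_1 .
\]
Repeated use of Jensen's inequality gives
\begin{align}
I(\Xi;\mathbf T|O,\mathbf d)&\le\E\sum_x\pi_x\log\frac{\|g_x\|_2^2}{\pi_x^2}\notag\\
&\le2\log\E\sum_x\|g_x\|_2 .
\label{eq:jensen}
\end{align}
Let $\delta:=(4R+3)/\log(1/\eta)<1/8$ and $k:=\lceil\delta N\rceil$. We claim that for large $N$ and every $x\ne*$,
\begin{equation}
\E\|g_x^{>k}\|_2^2\le e^{3N}\eta^k\le e^{-4NR}.
\label{eq:claim}
\end{equation}

Write $x=(x_1,x_2)$. Let $\phi$ be the indicator of $\{f_1=x_1\}$, and let $\psi$ be the indicator of $\{f_2=x_2\}\cap\mathcal B$. Then
\[
g_x(t)=\E_{\mathbf S}\big[\phi(\mathbf S)\,\psi(O\mathbf S+\eta Ot+\mathbf d)\big].
\]
The unitary Fourier transform of this function in the variable $\mathbf d$ is
\[
\widehat\psi(\zeta)\,\Phi(O^{\mathsf T}\zeta)\,e^{\mathrm i\eta\langle O^{\mathsf T}\zeta,t\rangle},\qquad
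\Phi(\xi):=\E\big[\phi(\mathbf S)e^{\mathrm i\langle\xi,\mathbf S\rangle}\big].
\]
The density of $\mathbf d$ is at most $(2\pi)^{-N/2}$. By Plancherel's theorem, $\E\|g_x^{>k}\|_2^2$ is therefore at most
\[
(2\pi)^{-N/2}\int|\widehat\psi(\zeta)|^2\;\E_O|\Phi(O^{\mathsf T}\zeta)|^2\;\tau(\eta^2|\zeta|^2)\,d\zeta .
\]
We have $(2\pi)^{-N/2}\int|\widehat\psi|^2\le(2\pi)^{-N/2}\mathrm{vol}(\mathcal B)\le(4e)^{N/2}\le e^{2N}$. The other two factors in the integrand are at most $1$. It remains to show that, for each $\zeta$, one of them is at most $e^N\eta^k$.

If $|\zeta|^2\le N/\eta$, then $s=\eta^2|\zeta|^2\le\eta N$, and
\[
\tau(s)\le\eta^k\sum_{l\ge0}(s/\eta)^l/l!\le e^N\eta^k .
\]

If $|\zeta|^2>N/\eta$, let $\xi,\xi'$ be independent and uniform on the sphere of radius $|\zeta|$, and let $\chi$ be the characteristic function of $\xi$. With $\mathbf S'$ an independent copy of $\mathbf S$,
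\begin{align*}
\E|\Phi(\xi)|^2&=\E\big[\phi(\mathbf S)\phi(\mathbf S')\chi(\mathbf S-\mathbf S')\big]\\
&\le\big(\E|\chi(\mathbf S-\mathbf S')|^2\big)^{1/2}=\big(\E e^{-|\xi-\xi'|^2}\big)^{1/2}.
\end{align*}
A cap of chordal radius $r\le1$ on the unit sphere has normalized measure at most $r^{N-1}$. Taking $r=\eta^{1/4}$ gives
\[
\E e^{-|\xi-\xi'|^2}\le\eta^{(N-1)/4}+e^{-N/\sqrt\eta}\le2\eta^{(N-1)/4}.
\]
For large $N$ we have $k\le(N-1)/8$, so $\E|\Phi(\xi)|^2\le e^N\eta^k$. This proves \eqref{eq:claim}.

There are at most $e^{2NR}$ values $x\ne*$. By \eqref{eq:claim}, the sum of $\E\|g_x^{>k}\|_2$ over these values is at most $1$. Using \eqref{eq:hyper} and $\|g_*\|_2\le1$, we obtain
\[
\E\sum_x\|g_x\|_2\le1+3^k+(3^k+1)\le4\cdot3^k .
\]
Now \eqref{eq:jensen} yields $\Rkey\le2\delta\log3\le9(R+1)/\log(1/\eta)$.\qed

\end{document}
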